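# The Cost of Merging: Tight Bounds for Detecting a Superspreader among Single-Destination Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A superspreader is a source that contacts many distinct destinations. We determine, up to logarithmic factors, the memory needed to decide whether $N$ packets contain a source with at least $k$ destinations, or only sources with one destination each. The answer depends on how summaries of the traffic must be combined. It is $N/k^2$ for one-pass streaming algorithms. It is $N/k^{3/2}$ for mergeable summaries, whose monitors do not know their place in the merge tree. It is $N/k$ for mergeable sketches whose state depends only on the multiset of packets. We assume shared ideal hash functions and polynomially many addresses.

The main result is the lower bound for mergeable summaries, which holds for arbitrary randomized merge rules. For suitable $k$, each of the three models is exponentially separated from the next. When ordinary sources may have several destinations, the streaming and multiset bounds remain tight, and we give upper and lower bounds for mergeable summaries that do not match.

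## 1 Introduction

A host that contacts unusually many destinations may be scanning a network or spreading a worm. Such a host can send very little traffic, so counting packets does not reveal it. A monitor must count *distinct* destinations, without keeping a record for every source.

Venkataraman, Song, Gibbons and Blum [15] gave two algorithms for this task. Their one-level filter samples source-destination pairs by hashing, and uses about $N/k$ words. Their two-level filter is designed for traffic in which almost every source has very few destinations. It saves a constant factor on such traffic by examining a source closely only after that source has been sampled once. They observed that the first algorithm is easy to distribute over many monitors, while the second needs extra communication, because each monitor must know what the others have sampled.

This leaves two questions. How much memory can be saved when the ordinary sources have few destinations? How much of that saving survives when monitors work independently and merge their summaries afterwards?

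We answer both questions for the basic case considered in [15], where every ordinary source has one destination. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log N$.

| Model | Memory in bits | Where |
|---|---|---|
| One-pass streaming | $\tilde\Theta(1+N/k^2)$ | Theorem 3.1 |
| Mergeable summary | $\tilde\Theta(1+N/k^{3/2})$ | Theorems 3.2 and 4.2 |
| Order-independent sketch | $\tilde\Theta(N/k)$ | [15] and Theorem 4.1 |

**Table 1.** Detecting a source with $k$ destinations among single-destination sources.

The contributions are as follows.

- **A tight bound for mergeable summaries.** The best earlier bounds that we know are $\Omega(N/k^2)$ and $\tilde O(N/k)$. We improve both to $N/k^{3/2}$, up to logarithms.
- **The source of the cost.** If monitors are told their position, $\tilde O(1+N/k^2)$ bits suffice on every merge tree. The lower bound therefore measures the cost of not knowing with whom one will be merged. It cannot come from a communication game with a constant number of players.
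- **Optimality of one-level filtering in its class.** No order-independent sketch improves on it by more than logarithmic factors, even on this simple traffic. The class includes linear sketches and sketches that ignore duplicates.
- **Separations without a promise.** The largest number of destinations of any source can be estimated within a factor $\sqrt N$ by a streaming algorithm with polylogarithmic memory. A mergeable summary needs $\tilde\Omega(N^{1/4})$ bits.

Note that we study detection. Listing all superspreaders may take $N/k$ words in any model. Note also that our mergeable bounds match only when ordinary sources have one destination.

Section 2 defines the models and reviews earlier work. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the extensions. Section 6 concludes. The proofs are in the appendices.

## 2 Problem Definition and Previous Approaches

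### 2.1 Problem Definition

A *packet* is a pair $(e,d)$ of a source and a destination, both in $\{1,\dots,N^3\}$. A *flow* is a distinct pair, and may be carried by many packets. The *fan-out* of a source is its number of flows. A word has $O(\log N)$ bits.

For integers $2\le2\Delta\le k\le N$, the problem $\mathrm{Spread}(N,k,\Delta)$ has at most $N$ packets as input. The answer must be YES if some fan-out is at least $k$, and NO if all fan-outs are at most $\Delta$. The ratio $b=k/\Delta$ is the gap parameter of [15]. Our main case is $\Delta=1$.

An algorithm must be correct with probability at least $2/3$ on each input. It may read a shared random seed $r$ at no cost, which supplies ideal hash functions as in [15]. Its states are strings of $s\ge1$ bits.

A **streaming algorithm** reads the packets once, in an arbitrary order.

A **mergeable summary** [1, 9] consists of three procedures, each of which may read $r$ and toss private coins.

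- *Build* maps a batch of packets, possibly empty, to a state.
- *Merge* maps two states to a state.
- *Decide* maps a state to an answer.

The packets are divided among *monitors*, which are the leaves of a binary tree. Every monitor runs Build, every internal node runs Merge, and Decide is applied at the root. The guarantee must hold for every division and every tree fixed independently of the randomness. The procedures are not told where in the tree they run. Their running time and working memory are unrestricted.

An **order-independent sketch** is a mergeable summary in which Build and Merge are deterministic given $r$, and

$$\mathrm{Merge}(\mathrm{Build}(A),\mathrm{Build}(B))=\mathrm{Build}(A\uplus B)$$

for all multisets $A,B$. Examples are linear sketches with modular counters, and the duplicate-insensitive synopses of [13].

### 2.2 Related Work and Previous Approaches

Feldman et al. [9] showed that deterministic streaming algorithms for total symmetric functions can be made mergeable with polynomial overhead. They also showed that this fails for promise problems. Agarwal et al. [1] constructed mergeable summaries of nearly streaming size for heavy hitters and quantiles.

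The closest earlier separation that we know for a natural problem is by Kallaugher, Kapralov and Price [11]. Their simultaneous-message lower bound makes triangle counting in bounded-degree graphs harder for sketches than for insertion-only streams. The separations of [9, 11] use a constant number of players, and so apply to mergeable and order-independent summaries alike.

**Previous Approaches:**

- *Approach 1: Sample flows by hashing.* This is one-level filtering [15]. With per-source error $1/(100N)$ and a cap on the sample size, it is an order-independent sketch for Spread with $O((N/k)\log N)$ words. See [7, 12] for further algorithms for distinct heavy hitters.
- *Approach 2: Count packets.* A linear heavy-hitter sketch uses $\tilde O(1+N/k^2)$ bits if no packet is repeated. With repetitions, there may be $N/k$ ordinary sources that send as many packets as the superspreader.
- *Approach 3: Sample a source and then follow it.* This idea appears in sample-and-hold [8], two-level filtering [15] and pick-and-drop sampling [4]. It needs access to the packets that come after the sample. A merge sees only their summary.
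- *Approach 4: Reduce from set disjointness.* This gives the lower bound $\Omega(N/k^2)$ [6]. It applies equally to streaming, where it is tight.

**Other Related Work:** Jayram and Woodruff [10] prove lower bounds for moments of the fan-outs in streams with deletions. Our inputs have no deletions, and every repeated packet counts towards $N$. We use the information and Hellinger distance method of Bar-Yossef et al. [2]. Braverman and Zamir [5] combine many scales in one hard distribution for frequency moments. The use of hypercontractivity to limit agreement between weakly correlated parties is from Bogdanov and Mossel [3].

## 3 Algorithms for Detecting a Superspreader

Mark the first packet of each flow of a superspreader. There are at least $k$ marks among $N$ positions, so many consecutive marks are within $O(N/k)$ of each other. Both algorithms look for such nearby packets. We describe them for general $\Delta$, for use in Section 5.

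### 3.1 Sample-and-Watch Algorithm

This is Approach 3 with an expiry time. It serves as our baseline.

**Algorithm Description:** Select each packet independently with probability $\min(1,20/k)$. Record the distinct destinations of its source, in that packet and the next $\lfloor4N\Delta/k\rfloor$ packets, and then discard the record. Answer YES if any record reaches $\Delta+1$ destinations.

**Analysis:** Appendix B proves the following.

**Theorem 3.1.** *There is a streaming algorithm for $\mathrm{Spread}(N,k,1)$ with $O(N/k^2+\log N)$ words. Every streaming algorithm or mergeable summary for this problem needs $\Omega(N/k^2)$ bits.*

### 3.2 Boundary Filtering Algorithm

The merge tree arranges the packets from left to right. Consider two packets that are close in this order. At the node where they meet, one is near the right end of the left child, and the other is near the left end of the right child. So a summary needs to keep samples only near its two ends.

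**Algorithm Description:** The parameters are a rate $q$ and a width $\omega$. A shared hash function samples each flow with probability $q$. A summary contains:

- its number of packets;
- a *left window*, holding the sampled flows among its first $\omega$ packets, each with its first position;
- a *right window*, holding the sampled flows among its last $\omega$ packets, each with its last position;
- a list of *matched* flows.

To merge $A$ with $B$, take the union of their lists. Whenever the right window of $A$ and the left window of $B$ hold two different flows of the same source, add both to the list. Compute the new windows from the old windows and the packet counts. Build merges the packets of its batch one at a time.

The summary enters a permanent YES state if some source has more than $\Delta$ matched flows, or if a size limit is exceeded. Otherwise the answer is NO.

**Analysis:** For $\Delta=1$ the first match settles the answer, so no list is stored. Both packets of a nearby pair must be sampled, and there are $\Omega(k)$ disjoint nearby pairs. We therefore take $q=\Theta(1/\sqrt k)$ and $\omega=\Theta(N/k)$. Appendix B proves the following.

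**Theorem 3.2.** *There is a mergeable summary for $\mathrm{Spread}(N,k,1)$ with $O(N/k^{3/2}+\log N)$ words.*

## 4 Lower Bounds

Both proofs turn a superspreader into an ordinary source in stages. At first, each of its packets has an independent destination. Each stage pairs up the existing groups of packets and gives the two groups in a pair a common destination. After about $\log k$ stages, one destination remains.

To notice such a change, an algorithm needs information about *both* groups in a pair. Lemma A.4 makes this precise.

### 4.1 Order-Independent Sketches

**Theorem 4.1.** *Every order-independent sketch for $\mathrm{Spread}(N,k,1)$ needs $\Omega\big(N/(k\log^2k)\big)$ bits.*

Such a sketch allows us to regroup the packets freely. At every step we can hide each of the two groups inside half of all the background traffic. The proof is in Appendix C.

### 4.2 Mergeable Summaries

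**Theorem 4.2.** *Every mergeable summary for $\mathrm{Spread}(N,k,1)$ needs*

$$\Omega\!\left(\frac{N}{k^{3/2}\log^8k}\right)\text{ bits.}$$

Here regrouping is not allowed. We use a complete binary tree with $\Theta(k)$ monitors, and the background traffic must defeat three strategies.

First, a summary may add up weak evidence over a large subtree, as a counter does. To prevent this, we let background rates fluctuate from subtree to subtree, at every level.

Second, siblings share these fluctuations. They could use them to agree on which sources to examine, and this would restore the streaming bound. We therefore let each monitor see the fluctuations only through correlation about $1/\log k$. That is enough to disturb a sum, but too little to extract a common choice.

Third, a summary may give all its attention to a few flows chosen by hashing. We include background flows at all rates. In the intermediate stages, we also lower the rate of each destination to which the summary is sensitive.

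Let $p=sk/N$ be the number of bits per packet available to a monitor. Up to logarithms, each stage changes the output by squared Hellinger distance $kp^2$. This forces $p\gtrsim1/\sqrt k$. The proof is in Appendix D.

**Example:** For $k=\sqrt N$, streaming uses $O(\log^2N)$ bits, while a mergeable summary needs $\tilde\Omega(N^{1/4})$. For $k=N^{2/3}$, boundary filtering uses $O(\log^2N)$ bits, while an order-independent sketch needs $\tilde\Omega(N^{1/3})$.

Note that, for large $k$, both proofs remain valid if Decide is told the only suspect source. They therefore also apply to the per-source error guarantee of [15], whenever sources with at most one destination count as false positives.

## 5 Extensions

The proofs for this section are in Appendix E.

### 5.1 Monitors That Know Their Position

**Theorem 5.1.** *If every monitor is told how many packets lie to its left, then $O(N/k^2+\log N)$ words suffice for $\mathrm{Spread}(N,k,1)$ on every tree.*

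A constant number of monitors that know their own indices can each reserve $N$ positions and use this algorithm. This is why a game with constantly many players cannot prove Theorem 4.2.

### 5.2 Ordinary Sources with Several Destinations

**Theorem 5.2.** *Let $b=k/\Delta\ge2$. The memory needed for $\mathrm{Spread}(N,k,\Delta)$ is*

1. *$\tilde\Theta\big(1+N/(kb)\big)$ for streaming algorithms;*
2. *$\tilde\Omega\big(N/(kb^{1/2})\big)$ and $\tilde O\big(1+N/(kb^{1/3})\big)$ for mergeable summaries;*
3. *$\tilde\Theta(N/k)$ for order-independent sketches.*

### 5.3 Estimating the Largest Fan-out

Let $F$ be the largest fan-out in a nonempty input. A *$b$-approximation* is a number in $[F/b,F]$. This problem places no promise on the traffic.

**Corollary 5.3.** *For integers $4\le b<N$, a $b$-approximation takes $\tilde\Theta(1+N/b^2)$ bits in streaming and $\tilde\Theta(N/b)$ bits with an order-independent sketch. With a mergeable summary it takes $\tilde\Omega(N/b^{3/2})$ and $\tilde O(1+N/b^{4/3})$ bits.*

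## 6 Conclusion

When ordinary sources have one destination, following sampled sources improves on one-level filtering by a factor of about $k$. A factor of about $\sqrt k$ survives if summaries must be mergeable. At most logarithmic factors survive if they must be order-independent. The difficulty that [15] met in distributing two-level filtering thus reflects a limit on all mergeable summaries. The exact exponent for mergeable summaries with $\Delta\ge2$ remains open.

## A Analysis Background

For distributions on a finite set, let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and let TV denote total variation distance. We use the Chernoff bound $\Pr[X\ge t]\le2^{-t}$ for binomial $X$ and $t\ge6\,\mathbb EX$, and the following standard facts (see [2]).

**Fact A.1.** *The function $h$ is a metric, and $h^2\le\mathrm{TV}\le\sqrt2\,h$. The function $h^2$ is jointly convex, is subadditive on product distributions, and does not increase under a randomized map. Also $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$, with KL measured in bits.*

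**Fact A.2.** *If $S$ has $s$ bits and $X_1,\dots,X_n$ are independent given $Y$, then $\sum_iI(S;X_i\mid Y)\le s$. If $X$ is a fair bit and $S$ has laws $P,Q$ given its two values, then $I(S;X)\ge h^2(P,Q)/2$.*

**Fact A.3** (Two-function hypercontractivity [14, Section 10.1]). *Let $(x_i,y_i)$ be independent pairs of uniform signs with $\mathbb E[x_iy_i]=\rho\in[0,1]$. Then $\mathbb E[f(x)g(y)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. In particular, for $f,g$ with values in $[0,1]$,*

$$\mathbb E[f(x)g(y)]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}.$$

The last inequality remains true if $f$ and $g$ each have additional independent arguments, since these can be averaged out first.

**Lemma A.4.** *Let $z$ be a random label, let $P_z$ and $P_*$ be distributions on one finite set, and put $\delta_z=h^2(P_z,P_*)$. Define*

$$\mathsf{Same}=\mathbb E_z[P_z\otimes P_z],\qquad \mathsf{Indep}=\mathbb E_z[P_z]\otimes\mathbb E_z[P_z].$$

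*Then*

$$\text{(a)}\quad \mathrm{TV}(\mathsf{Same},\mathsf{Indep})\le8\,\mathbb E\delta_z,\qquad \text{(b)}\quad h^2(\mathsf{Same},\mathsf{Indep})\le64\,\mathbb E\delta_z^2.$$

*Proof.* Draw $z,z'$ independently, and write $P=P_z$ and $Q=P_{z'}$. Then Same and Indep are the expectations of

$$U=\tfrac12(P\otimes P+Q\otimes Q),\qquad V=\tfrac12(P\otimes Q+Q\otimes P).$$

Put $A=(P+Q)/2$ and $u=(P-Q)/(P+Q)$ on the support of $A$. With respect to $A\otimes A$, the densities of $U$ and $V$ are $1+u(x)u(y)$ and $1-u(x)u(y)$. Hence

$$\mathrm{TV}(U,V)=(\mathbb E_A|u|)^2\le\mathbb E_Au^2,$$

$$h^2(U,V)=1-\mathbb E_{A\otimes A}\sqrt{1-u(x)^2u(y)^2}\le(\mathbb E_Au^2)^2.$$

Since $(\sqrt P+\sqrt Q)^2\le2(P+Q)$,

$$\mathbb E_Au^2=\frac12\sum\frac{(P-Q)^2}{P+Q}\le2h^2(P,Q)\le4\delta_z+4\delta_{z'}.$$

Average over $z,z'$ and use convexity. □

## B Proofs of Theorems 3.1 and 3.2

In a YES input, let $t_1<\dots<t_k$ be the first positions of $k$ flows of one source.

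**Sample-and-watch.** We have $\sum_{i\le k-\Delta}(t_{i+\Delta}-t_i)\le\Delta N$. So at least $k-\Delta-k/4\ge k/4$ indices satisfy $t_{i+\Delta}-t_i\le4N\Delta/k$. Selecting any such $t_i$ produces YES. This happens with probability at least $1-e^{-5}$. No record in a NO input reaches $\Delta+1$ destinations.

By the Chernoff bound and a union bound over time, with probability $0.99$ there are always $O(N\Delta/k^2+\log N)$ records. We give up if this limit is exceeded. Each record takes $O(\Delta)$ words.

**The lower bound of Theorem 3.1.** Let $k$ players hold subsets of $\{1,\dots,n\}$ that are either pairwise disjoint, or disjoint except for one element common to all. If the players speak once each, in order, distinguishing these cases takes $\Omega(n/k)$ bits in total [6].

We may assume $N\ge2k$, and take $n=N-k$. Player $j$ creates a packet $(e,j)$ for each element $e$ of its set, adds these packets to the state, and passes the state on. This solves the problem with $ks$ bits, so $s=\Omega(N/k^2)$. □

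**Lemma B.1.** *For every integer $g$ with $2\le g\le k/(440\Delta)$, boundary filtering solves $\mathrm{Spread}(N,k,\Delta)$ with error at most $0.03$. Its windows take $O(N\sqrt{\Delta g}/k^{3/2}+\log N)$ words. Its list takes $O(N\Delta^2/(kg))$ words, and is not needed if $\Delta=1$.*

*Proof.* Set $q^2=440\Delta/(kg)$ and $\omega=\lceil4gN/k\rceil$. Then $qg\le1$. Limit each window to $6q\omega+\log_2N+7$ flows, and the list to $100q^2N\Delta$ flows.

*False positives.* Every window lies within one of at most $N$ intervals of $\omega$ positions. So some window overflows with probability at most $0.01$.

Every listed flow belongs to an ordered pair of different sampled flows with a common source. In a NO input, the expected number of such pairs is at most $q^2N\Delta$. So some list overflows with probability at most $0.01$. No source can have more than $\Delta$ matched flows.

*False negatives.* Cut the positions into blocks of length $\omega$. Within each block, form disjoint groups of $g$ of the positions $t_i$. At most $g\lceil N/\omega\rceil\le k/2$ positions are left over, so there are at least $k/(2g)$ groups.

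Each group, independently, contains two sampled flows with probability at least

$$\binom g2q^2(1-q)^{g-2}\ge\frac{(qg)^2}{11}.$$

The expected number of such groups is at least $20\Delta$. By the Chernoff bound, there are at least $\Delta$ of them with probability $0.99$.

Two sampled packets in one block lie in facing windows at the merge where they meet. Hence at least $2\Delta$ flows of the source are matched, unless the summary has already entered the YES state. □

Theorem 3.2 follows with $\Delta=1$ and $g=2$. For $k<880$, store the whole input.

## C Proof of Theorem 4.1

Choose $K=2^J$ with $k\le K<2k$. We may assume $N\ge100K$, since otherwise the bound is a constant. Put $M=N^3$ and $n=N/(400J)$.

**The background.** Define a random multiset $B$ by letting the $M$ sources act independently. For each $j\in\{0,\dots,J-1\}$, a source chooses option $j$ with probability $n/(M2^j)$. It then sends $2^j$ packets to one uniformly random destination. With the remaining probability it is silent. Thus $\mathbb E|B|=N/400$.

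Fix the seed, and let $P$ be the law of $\mathrm{Build}(B)$. Let $P^{e,j}_d$ be its law given that source $e$ sends $2^j$ packets to $d$.

The information in $\mathrm{Build}(B)$ about the action of one source is the expected KL divergence of the conditional law from $P$. By Facts A.1 and A.2, for uniform $e,d$ and each $j$,

$$\mathbb E_{e,d}\,h^2(P^{e,j}_d,P)\le\frac{2^js}{2n}.\tag{1}$$

**The hybrids.** Choose $e$ uniformly. Let $B_1,B_2$ be independent copies of $B$ with the packets of $e$ removed. The input $\mathcal H_j$ consists of $B_1\uplus B_2$ and $K/2^j$ groups. Each group holds $2^j$ copies of $(e,d)$, for its own independent uniform $d$.

We pass from $\mathcal H_j$ to $\mathcal H_{j+1}$ in $K/2^{j+1}$ steps. Each step gives two groups $G_1,G_2$ a common destination. By order independence, the final state is a function of

$$\mathrm{Build}(B_1\uplus G_1),\qquad\mathrm{Build}(B_2\uplus G_2),$$

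and the remaining groups. Given the seed and $e$, the remaining groups are independent of this pair.

The step changes the law of the pair from Indep to Same, for the family $(P^{e,j}_d)_d$. By Lemma A.4(a) and (1), it costs at most $4\cdot2^js/n$ in total variation, on average over the seed and $e$. All the steps together cost at most $2JKs/n$.

**The endpoints.** With probability at least $0.99$, $|B_1|+|B_2|\le N/2$. The two backgrounds share a source with probability at most $4n^2/M\le0.01$. The $K$ destinations in $\mathcal H_0$ are distinct with probability at least $0.99$.

So $\mathcal H_0$ is a valid YES input, and $\mathcal H_J$ a valid NO input, each with probability at least $0.98$. Their acceptance probabilities differ by at least $1/4$. Therefore $s\ge n/(8JK)=\Omega(N/(k\log^2k))$. □

## D Proof of Theorem 4.2

For bounded $k$ the result follows from Theorem 3.1, and for $N<32k$ it is trivial. So assume that $k$ is large and $N\ge32k$.

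Choose $K=2^J$ with $8k\le K<16k$. Use the complete binary tree with $K$ monitors at level $0$ and the root at level $J$. Set

$$M=N^3,\qquad m=\frac{N}{400KJ^3},\qquad \eta=\frac1{1000J\sqrt K},\qquad \rho=\frac1J,\qquad\kappa=\frac{1+\rho}{1-\rho}.$$

For large $k$ we have $1/K\le\eta\le10^{-5}$ and $e^{2\rho}\le\kappa\le1+4\rho$, where $e^{2\rho}$ denotes the exponential.

Define rates $\lambda_i=\kappa^{-i}/2$. Let $L$ be the least index with $\lambda_L\le K^{-2}$. Then $L\le J^2$ and $\lambda_L\ge1/(3K^2)$. For $1\le i\le L$ put $\theta_i=(\lambda_{i-1}+\lambda_i)/2$, so that

$$\theta_i(1+\rho)=\lambda_{i-1},\qquad\theta_i(1-\rho)=\lambda_i.\tag{2}$$

### D.1 The traffic

Each source independently chooses a uniform destination and, independently of it, a class.

- It has class $0$ with probability $m/M$.
- It has class $(j,i)$ with probability $m/(M\theta_i)$, for $1\le j\le J$ and $1\le i\le L$.
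- Otherwise it is silent.

The listed probabilities sum to at most $(m/M)(1+3J^3K^2)\le1$.

Every internal node $v$ has an independent uniform sign $\xi_{v,e}$ for each source $e$. Every monitor $a$ has a sign $\zeta_{a,e}$. If $e$ has class $(j,i)$ and $v$ is the level-$j$ ancestor of $a$, then $\zeta_{a,e}=\xi_{v,e}$ with probability $(1+\rho)/2$, and $\zeta_{a,e}=-\xi_{v,e}$ otherwise. For the other sources, $\zeta_{a,e}$ is uniform. All these choices use independent coins.

Given the signs, each monitor independently receives one packet of each source with the following probability:

$$\tfrac12\ \text{ for class }0,\qquad\theta_i(1+\zeta_{a,e})\ \text{ for class }(j,i).$$

All fan-outs are at most one. The expected number of packets is $Km(\tfrac12+JL)\le N/200$.

Now choose a uniform source $e$. The **NO input** is this traffic with the packets of $e$ removed. To form the **YES input**, also give each monitor, independently with probability $1/4$, one packet $(e,d)$ with a fresh uniform $d$.

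By Markov's inequality, both inputs have at most $N$ packets with probability at least $0.99$. Since $K/4\ge2k$ and $K^2/M$ is small, the fan-out of $e$ in the YES input is at least $k$ with probability at least $0.99$. Both inputs are independent of the seed. So a correct summary must accept them with probabilities that differ by at least $1/4$.

### D.2 The effect of one flow

The *environment* $\mathcal E$ consists of the seed, the source $e$, and the classes and destinations of all other sources. The *context* $\phi$ of a node consists of the signs at its strict ancestors, for all sources other than $e$.

Fix $\mathcal E$. Consider a level-$j$ node with context $\phi$, and suppose that each monitor below it receives $(e,d)$ independently with probability $\lambda$. Let $\mu_j^{d,\lambda}(\phi)$ be the law of the node's state. Write $\mu_j(\phi)$ when $\lambda=0$. These laws are the same for all nodes of level $j$, because Build and Merge do not know their position.

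Define

$$a_{j,i}(d,\phi)=h\big(\mu_j^{d,\lambda_{i-1}}(\phi),\ \mu_j^{d,\lambda_i}(\phi)\big).$$

For a single monitor, let $\zeta$ be its vector of signs for the sources other than $e$. Let $\gamma_d(\zeta)$ be the squared Hellinger distance between the laws of its state with and without the packet $(e,d)$, given $\mathcal E$ and $\zeta$.

**Lemma D.1.** *On average over $\mathcal E$, the signs and a uniform $d$, for $1\le j\le J$ and $1\le i\le L$,*

$$\mathbb E\,a_{j,i}^2\le\frac{2s\lambda_{i-1}}m,\qquad\mathbb E\,\gamma_d\le\frac{2s}m.$$

*Proof.* Run the summary on the full background, with no source removed. Let $S$ be the state of a level-$j$ node $v$. Let $Y$ contain the seed, all classes and destinations, and all signs at strict ancestors of $v$. By Fact A.2,

$$\sum_eI(S;\xi_{v,e}\mid Y)\le s.$$

Suppose that $e$ has class $(j,i)$ and destination $d$. Given $\xi_{v,e}$, its packets arrive independently at the monitors below $v$. By (2), their rate is $\lambda_{i-1}$ or $\lambda_i$, according to the sign. For such a value of $Y$, the information about $\xi_{v,e}$ is therefore at least $a_{j,i}(d,\phi)^2/2$.

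The class of $e$ is independent of $d$, of $\phi$, of the seed and of the other sources. Summing over the $M$ sources gives $(m/\theta_i)\,\mathbb E a_{j,i}^2/2\le s$. Since $\theta_i\le\lambda_{i-1}$, the first bound follows.

For the second bound, let $S$ be the state of one monitor. Condition on the seed, all classes and destinations, and this monitor's signs. The indicators of which sources are present are then independent, and those of class $0$ are fair bits. The same argument gives $m\,\mathbb E\gamma_d/2\le s$. □

We also need the following inequality, for every environment and context and for $0\le j\le J$:

$$h^2\big(\mu_j^{d,\lambda}(\phi),\mu_j(\phi)\big)\le2^j\lambda\,\mathbb E[\gamma_d(\zeta)\mid\phi].\tag{3}$$

To prove it, condition on the signs of all $2^j$ monitors below the node. Their states are then independent. By convexity, adding the packet with probability $\lambda$ moves the state of monitor $a$ by at most $\lambda\gamma_d(\zeta_a)$ in $h^2$. Now apply subadditivity, then the merges, and finally average over the signs. Every $\zeta_a$ has the same law given $\phi$.

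### D.3 Choosing a rate for each destination

From now on, assume for contradiction that

$$s\le\frac{m\eta}{2000J^4}.\tag{4}$$

**Lemma D.2.** *With probability at least $0.99$ over $\mathcal E$, there are rates $\lambda(d)\in(0,1/2]$ with the following properties. Write $\delta_{j,d}(\phi)=h^2\big(\mu_j^{d,\lambda(d)}(\phi),\mu_j(\phi)\big)$.*

1. *$\frac1M\sum_d1/\lambda(d)\le4$.*
2. *$\lambda(d)\,\mathbb E_\zeta\gamma_d(\zeta)\le\eta$ for every $d$.*
3. *$\mathbb E_\phi\,\delta_{j,d}(\phi)\le4\eta$ for every $d$ and $0\le j\le J$.*

*Proof.* For $0\le i\le L$ define

$$W_d(i)=\lambda_i\,\mathbb E_\zeta\gamma_d(\zeta)+\sum_{j=1}^J\mathbb E_\phi\Big(\sum_{l=i+1}^La_{j,l}(d,\phi)\Big)^2.$$

We have $W_d(L)\le\lambda_L\le\eta$. Set $\lambda(d)=\lambda_i$ for the least $i$ with $W_d(i)\le\eta$. Property 2 is immediate.

For property 3 with $j\ge1$, apply the triangle inequality along the rates $\lambda_i,\lambda_{i+1},\dots,\lambda_L,0$. The last step has $h^2\le K\lambda_L\le\eta$, since that bounds the probability that any packet is added. Hence $\mathbb E_\phi\delta_{j,d}\le2W_d(i)+2\eta\le4\eta$. For $j=0$, use (3) and property 2.

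It remains to prove property 1. We have

$$\sum_{l>i}\sqrt{\lambda_{l-1}}\le\frac{\sqrt{\lambda_i}}{1-\kappa^{-1/2}}\le2J\sqrt{\lambda_i}.$$

Lemma D.1 and Minkowski's inequality give

$$\mathbb E_{\mathcal E,d}\,W_d(i)\le(2+8J^3)\frac{s\lambda_i}m\le\frac{10J^3s\lambda_i}m.$$

If $\lambda(d)<\lambda_i$, then $W_d(i)>\eta$. By telescoping and Markov's inequality,

$$\mathbb E_{\mathcal E,d}\Big[\frac1{\lambda(d)}-2\Big]\le\sum_{i=0}^{L-1}\frac{\kappa-1}{\lambda_i}\Pr[W_d(i)>\eta]\le J^2\cdot\frac4J\cdot\frac{10J^3s}{m\eta}\le0.02.$$

The quantity in brackets is nonnegative. So its average over $d$ exceeds $2$ with probability at most $0.01$ over $\mathcal E$. □

Call these environments *good*. The rates depend on the environment, but not on any signs.

### D.4 Siblings cannot coordinate

Property 3 alone would allow $\delta_{j,d}=1$ on an $\eta$ fraction of the contexts. Siblings would then examine the same flow at the same time. The next lemma limits this behaviour.

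**Lemma D.3.** *In a good environment, $\mathbb E_\phi\,\delta_{j,d}(\phi)^2\le16\cdot2^j\eta^2$ for every $d$ and $j$.*

*Proof.* Put $g(\zeta)=\lambda(d)\gamma_d(\zeta)\in[0,1]$. By (3),

$$\mathbb E\,\delta_{j,d}(\phi)^2\le2^j\,\mathbb E[\delta_{j,d}(\phi)\,g(\zeta)].$$

For each source whose class has level above $j$, its coordinate of $\zeta$ has correlation $\rho$ with one coordinate of $\phi$. These pairs are independent. All remaining coordinates are independent uniform signs. So Fact A.3 and Lemma D.2 give

$$\mathbb E[\delta_{j,d}(\phi)\,g(\zeta)]\le(4\eta^2)^{1/(1+\rho)}\le4\eta^2\,\eta^{-2\rho}\le4\eta^2K^{2/J}=16\eta^2.\qquad\square$$

### D.5 The hybrids

Fix a good environment. Define a random *label* that equals $d$ with probability $1/(4M\lambda(d))$, and equals $\bot$ otherwise. This is a distribution by property 1.

In experiment $\mathcal H_j$, each level-$j$ node draws an independent label. If its label is $d$, each monitor below it receives $(e,d)$ independently with probability $\lambda(d)$. If its label is $\bot$, those monitors receive nothing from $e$.

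In $\mathcal H_0$, a monitor receives at most one packet from $e$, and receives each particular $(e,d)$ with probability $1/(4M)$. So $\mathcal H_0$ is exactly the YES input. The later experiments depend on the seed, but we do not use the correctness of the summary on them.

Compare $\mathcal H_j$ with $\mathcal H_{j+1}$. Condition on all signs at levels above $j$. In both experiments, the $K/2^{j+1}$ sibling pairs at level $j$ have independent pairs of states.

Two siblings share a context $\phi$. Their joint law is Indep in $\mathcal H_j$ and Same in $\mathcal H_{j+1}$, for the family

$$P_d=\mu_j^{d,\lambda(d)}(\phi),\qquad P_\bot=P_*=\mu_j(\phi).$$

Apply Lemma A.4(b), add over the pairs, and average over the signs. By Lemma D.3, the two laws of the root state satisfy

$$h^2\le\frac K{2^{j+1}}\cdot64\cdot16\cdot2^j\eta^2=512K\eta^2.$$

Their total variation distance is thus at most $32\sqrt K\eta$. Over all $J$ levels, this adds up to at most $0.032$.

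Finally, by convexity and property 3, the root states under $\mathcal H_J$ and under the NO input have $h^2\le4\eta$. Their total variation distance is at most $\sqrt{8\eta}\le0.01$.

Allowing $0.01$ for environments that are not good, the acceptance probabilities of the YES and NO inputs differ by at most $0.052$. This contradicts Section D.1. So (4) is false, and

$$s>\frac{m\eta}{2000J^4}=\Omega\!\left(\frac N{k^{3/2}\log^8k}\right).\qquad\square$$

## E Proofs for the Extensions

**Proof of Theorem 5.1.** Call a dyadic interval of positions *short* if its length is at most $16N/k$. Use the seed to mark each pair of a source and a short interval independently with probability $\min(1,20/k)$.

A summary covers a contiguous range of positions, and records its endpoints. Consider the short intervals that meet this range without being contained in it. There are at most two of each length. For each such interval, and each source marked for it that occurs in the overlap, store one destination. Build and Merge enter a permanent YES state when they see two destinations for one marked pair.

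Every marked pair with two destinations is detected. To see this, take a lowest node whose range contains two different destinations for the pair. If the node is a monitor, Build sees them. Otherwise the interval meets both children, so each child has stored its one destination.

The first positions of $k$ flows of a superspreader determine $k-1$ dyadic intervals that contain such a position in both halves. Fewer than $k/4$ of these intervals are not short. So at least $k/4$ are short, and one of them is marked with probability at least $1-e^{-5}$.

For a fixed range there are $O(N/k)$ candidate pairs. The Chernoff bound and a union bound over the $N^2$ ranges give the space bound with probability $0.99$. We give up if it is exceeded. □

**Proof of Theorem 5.2.** *Lower bounds.* Start from $\mathrm{Spread}(\lfloor N/\Delta\rfloor,\lceil b\rceil,1)$. We may assume that the first parameter is at least the second, since otherwise the bounds are constants. Replace every packet $(e,d)$ by the $\Delta$ packets $(e,(d,1)),\dots,(e,(d,\Delta))$. This multiplies every fan-out by $\Delta$ and preserves each model. Apply Theorems 3.1, 4.1 and 4.2.

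*Upper bounds.* One-level filtering gives $\tilde O(N/k)$ in every model, which suffices if $b\le10^5$. Assume that $b>10^5$, and put $\ell=\lceil\log_2N\rceil+7$.

Suppose first that $\Delta\le6\ell$. Sample-and-watch uses $\tilde O(1+N/k^2)$ bits. Lemma B.1 with $g=\lfloor(k/(440\Delta))^{1/3}\rfloor$ uses $\tilde O(1+N/k^{4/3})$ bits. This choice of $g$ is valid whenever $k/\Delta\ge3520$.

For larger $\Delta$, first keep each flow with probability $\ell/\Delta$, using an independent hash function. By the Markov and Chernoff bounds, with probability at least $0.98$ the result is an instance with the same answer and parameters

$$N'=\lceil100\ell N/\Delta\rceil,\qquad k'=\lfloor b\ell/2\rfloor,\qquad\Delta'=6\ell.$$

Here $k'/\Delta'\ge3520$. The two algorithms now use $\tilde O(1+N/(\Delta b^2))$ and $\tilde O(1+N/(\Delta b^{4/3}))$ bits. Since $k=\Delta b$, these are the stated bounds. □

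**Proof of Corollary 5.3.** A $b$-approximation solves $\mathrm{Spread}(N,b+1,1)$, which gives the lower bounds.

For the upper bounds, run the tests with $\Delta=2^i$ and $k=2^i\lfloor b/2\rfloor$ for all $i\ge0$ with $k\le N$. Repeat each one so that all are correct together with probability $2/3$. Output $2^i$ for the largest $i$ that answers YES, or $1$ if there is none. In the first case $2^i<F<b2^i$, and in the second $1\le F<b$. The space bounds follow from Theorem 5.2. □
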